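# A Tight Bound on Extra Leaves for Depth Reduction in Explainable Fixed-Dimensional $k$-Center Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, how many extra leaves are needed in the worst case to make an explainable $k$-center clustering shallow. In the plane, for every fixed $H>1$, $O(k/\log k)$ extra leaves suffice to reach depth $H\log_2k$, for large $k$, with no increase in radius. Conversely, $\Omega(k/\log k)$ extra leaves can be necessary even if the radius may grow by any fixed factor. More generally, fix a dimension $d\ge2$. For radius factor $C\ge1$ and depth $\log_2k+O(\log\log 4C)\le h\le k/2$, the number of extra leaves is, up to rounding,
$$\Theta\!\left(\frac{k}{C\,(C+h-\log_2k)^{1/(d-1)}}\right).$$
We also give the tight bound for $k/2<h<k$. The lower bound uses an explicit ladder of well-separated two-point clusters that forces large depth even after some clusters are split. The upper bound rests on a compression lemma: an explanation of radius $r$ inside a cube of side $2nr$ can be rebuilt at depth $O(n^{d-1})$ without adding leaves or increasing the radius.

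## 1 Introduction

A threshold tree clusters a point set by repeatedly comparing one coordinate with a number. The comparisons made on the way to a leaf explain why a point belongs to that leaf's cluster. Dasgupta et al. [1] analyzed this model for $k$-means and $k$-medians. For $k$-center in fixed dimension $d$, Laber and Murtinho [2] showed that the worst-case ratio between the best $k$-leaf tree and the best ordinary clustering is $\Theta(k^{1-1/d})$. A $k$-leaf tree may, however, make $k-1$ comparisons on a single point.

Deng et al. [3] studied the further loss caused by limiting the depth. For planar $k$-center they proved a lower bound of $2-\varepsilon$, and their Open Problem 1 asks whether shallow trees always achieve some constant factor. Xiu [4] raised the lower bound to $\sqrt{17/2}$ for every depth below $k-1$, leaving the constant-factor question open. Xiu's proof counts points against a budget of exactly $k$ leaves, and [4] notes that it gives nothing once more leaves are permitted. Extra leaves are known to help for $k$-means without a depth constraint [5, 6]. For the related problem of separating $k$ axis-parallel segments by axis-parallel cuts, Arya [7] showed that logarithmic depth can require size $\Omega(k\log k)$.

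We find the tradeoff between leaves, depth and radius for $k$-center in every fixed dimension. At depth $H\log_2k$, with fixed $H>1$, the worst-case number of extra leaves is
$$\Theta\!\left(k/(\log k)^{1/(d-1)}\right)$$
for every fixed radius factor $C\ge1$. The logarithmic-depth obstruction of [4] therefore extends from $\sqrt{17/2}$ to every constant, and from $k$ leaves to $k+\Omega(k/\log k)$ leaves in the plane. It extends no further: a constant factor more extra leaves removes the loss entirely. The same theorem gives the order of the best radius factor for each leaf budget. Its case of no extra leaves answers the constant-factor question negatively.

The proof has a lower and an upper half. The lower half keeps the alternating cuts of the ladder in [3] and, like [4], proves rigidity before bounding depth. Its clusters are spread apart with the cyclic digit shift of [2]. The new feature is that every shortcut is blocked, with a prescribed multiplicity, although the clusters remain separable by a deep tree. The upper half combines a shifted grid, as in Hochbaum and Maass [8], with the alphabetic trees of Gilbert and Moore [9] and the clean-cut-or-grid argument of [2]. Its main new ingredient is the compression lemma, Lemma 11.

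## 2 Model and results

Fix $d\ge2$ and put $\beta=1/(d-1)$. Logarithms have base two. Implicit constants depend only on $d$ unless stated otherwise. The *radius* of a finite subset of $\mathbb R^d$ is that of its smallest enclosing Euclidean ball. Its *width* is the longest side of its axis-parallel bounding box.

A *threshold tree* is a finite binary tree whose internal nodes carry tests $p_i<\theta$. Its nonempty leaf sets partition a finite input $X$, and its radius is the largest radius of these sets. Its depth is the largest number of tests on a root-to-leaf path. We count only nonempty leaves. To *prune* a tree is to contract all tests that send their whole input to one side. This preserves the partition and does not increase depth. A pruned tree with $m$ leaves has depth less than $m$.

Let $\mathrm{OPT}_{\exp}(X,k)$ be the least radius of a threshold tree with at most $k$ leaves. Let $\mathrm{OPT}(X,k)$ be the corresponding minimum over all partitions into at most $k$ parts. Define $\sigma_d(k,h,C)$ to be the least integer $s\ge0$ such that every finite nonempty $X\subset\mathbb R^d$ has a threshold tree with
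$$\text{at most }k+s\text{ leaves},\qquad\text{depth at most }h,\qquad\text{radius at most }C\,\mathrm{OPT}_{\exp}(X,k).$$
If there is no such $s$, the value is infinite.

**Theorem 1** (Leaf–depth–radius tradeoff). *For every $d\ge2$ there is a constant $A\ge1$ with the following property. Let $C\ge1$ be real, and let $k,h$ be positive integers with*
$$\log k+A\log\log(4C)\le h<k. \tag{1}$$
*Then $\lfloor F/A\rfloor\le\sigma_d(k,h,C)\le AF$, where*
$$F=\frac{k-h}{C\,\bigl(C+\min\{h-\log k,\ k-h\}\bigr)^{\beta}}. \tag{2}$$
*When the lower bound is positive, it is witnessed by a set $X$ of at most $2k$ distinct integer points with $\mathrm{OPT}(X,k)=\mathrm{OPT}_{\exp}(X,k)>0$.*

The next three statements solve the tradeoff for leaves, depth and radius in turn.

**Corollary 2** (Leaves at logarithmic depth). *For fixed $H>1$ and $C\ge1$, as $k\to\infty$,*
$$\sigma_d(k,\lfloor H\log k\rfloor,C)=\Theta_{d,H,C}\bigl(k/(\log k)^{\beta}\bigr).$$

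**Corollary 3** (Depth with $(1+\varepsilon)k$ leaves). *For $0<\varepsilon\le1$, every input has a tree with at most $(1+\varepsilon)k$ leaves, radius at most $\mathrm{OPT}_{\exp}(X,k)$, and depth at most $\log k+O(\varepsilon^{1-d})$. Conversely, fix $C\ge1$. For sufficiently small $\varepsilon$ and all $k$ large in terms of $\varepsilon$, achieving factor $C$ with $(1+\varepsilon)k$ leaves can require depth $\log k+\Omega((C\varepsilon)^{1-d})$.*

**Corollary 4** (Radius with $k+s$ leaves). *Let $k$ be sufficiently large in terms of $d$, let $2\log k\le h\le k/2$, and put $q=k/(s+1)$ for an integer $s\ge0$. Then*
$$\inf\{C\ge1:\sigma_d(k,h,C)\le s\}=\Theta\Bigl(\max\bigl\{1,\ \min\{q^{1-1/d},\ q/h^{\beta}\}\bigr\}\Bigr).$$

## 3 The gated ladder and its separated bars

The construction has integer parameters $b\ge4$, $1\le\delta\le b/2$, $\mu\ge1$ and $E\ge0$. We require that
$$\delta=1\qquad\text{or}\qquad(\mu,E)=(1,0). \tag{3}$$
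Here $\delta$ is the step of the ladder, $\mu$ is the blocking multiplicity, and $E$ is the length of an optional extension. Put
$$P=b^d-1,\quad n=\lceil(P/\delta)^\beta\rceil,\quad S=\lfloor P/n\rfloor,\quad\lambda=2\mu,\quad N=\lceil4P/\delta\rceil+1.$$
The parameters are *$C$-admissible* if
$$P\ge10\sqrt d\,C\mu\,(P/\delta)^\beta. \tag{4}$$
Assume this for some $C\ge1$. Since $P/\delta>b^{d-1}$, we have $b+1\le n\le2(P/\delta)^\beta$. Consequently
$$2\lambda<4\sqrt d\,C\mu<S\le\frac P{b+1}\le\min\{P/5,\ b^{d-1}-1\},\qquad\delta\le P/7. \tag{5}$$

Name the coordinates $x,y,z_1,\dots,z_{d-2}$. For $u\in\{x,y\}$, let $\bar u$ be the other one. Put $u_t=x$ for even $t$ and $u_t=y$ for odd $t$. On integer points, every test is a *cut* $(u,c)$ for some coordinate $u$ and integer $c$. Points with $u\le c$ are *below* it, and the others are *above* it. The *scheduled cuts* are
$$\kappa_t=(u_t,t\delta),\qquad-E\le t\le N.$$

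Let $\tau_1(t),\dots,\tau_{d-2}(t)$ be the base-$n$ digits of $t\bmod n^{d-2}$. For integers $0\le i<4P$, put
$$f(i)=P(\lfloor i/P\rfloor+2)+(b^{d-1}i\bmod P).$$
Then $f(i)>i+P$. Since $b$ is invertible modulo $P$, the map $f$ is a bijection from the integers in $[P,4P)$ to those in $[3P,6P)$.

A *bar* consists of two points, the lowest and highest corners of a box. The lowest corner is its *anchor*. The *gated ladder* consists of the bars whose boxes have the following projections.

| Bar | on $u$ | on $\bar u$ | on $z_j$ |
|---|---|---|---|
| gate $G_t$, with $-E\le t\le N$ and $u=u_t$ | $\{t\delta\}$ | $(t+1)\delta+[0,\lambda]$ | $S\tau_j(t)+[0,\lambda]$ |
| post $B_{u,i}$, with $u\in\{x,y\}$ and $0\le i<4P$ | $\{i\}$ if $(u,i)$ is scheduled, otherwise $[i,i+1]$ | $f(i)+[0,\lambda]$ | $(b^ji\bmod P)+[0,\lambda]$ |

In the plane the last column is absent. The gate $G_t$ blocks $\kappa_{t+1}$ until $\kappa_t$ removes it, and the posts block unscheduled cuts. The number of bars is
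$$m=E+N+1+8P\le E+13P. \tag{6}$$
Every anchor has $x,y<6P$ and $0\le z_j<P$.

**Lemma 5** (Separation). *Points of different bars are at distance greater than $S/2$.*

*Proof.* Every side of every box has length at most $\lambda<S/2$. It therefore suffices to show that any two anchors differ by at least $S$ in some coordinate.

First consider $B_{u,i}$ and $B_{u,i'}$ with $i\ne i'$. Write the difference of their anchors as $(v_0,\dots,v_{d-1})$ in the coordinate order $u,z_1,\dots,z_{d-2},\bar u$. Then $v_{j+1}\equiv bv_j\pmod P$, with indices modulo $d$. If every $|v_j|$ were less than $P/(b+1)$, all these congruences would be equalities. That would give $v_0=b^dv_0$, although $v_0=i-i'\ne0$. Hence some $|v_j|\ge P/(b+1)\ge S$.

Next consider distinct gates $G_t,G_{t'}$. If $t\not\equiv t'\pmod{n^{d-2}}$, some $z_j$ differs by at least $S$. Otherwise the values of $\min\{x,y\}$ at their anchors differ by $|t-t'|\delta\ge n^{d-2}\delta\ge P/n\ge S$, so $x$ or $y$ differs by at least $S$.

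Finally, $x-y$ equals $\pm\delta$ at a gate anchor, exceeds $P$ at the anchor of $B_{y,i}$, and is below $-P$ at that of $B_{x,i}$. Anchors from two different classes among these three differ in $x$ or $y$ by at least $(P-\delta)/2>S$. $\square$

For $-E\le t\le N$, let *layer $t$* consist of $G_t$ and the posts $B_{u_t,i}$ with $(t-2)\delta<i\le t\delta$. Since $(N-1)\delta\ge4P$, every bar belongs to exactly one layer.

**Lemma 6** (Separability). *Layer $t$ lies below $\kappa_t$ and above every earlier scheduled cut. Some threshold tree has exactly the bars as its leaf sets.*

*Proof.* By (5), a post $B_{u_t,i}$ in layer $t$ satisfies
$$f(i)>(t-2)\delta+P>(t+1)\delta+\lambda. \tag{7}$$
Thus every point of layer $t$ has $(t-2)\delta<u_t\le t\delta$ and $u_{t+1}\ge(t+1)\delta$. This proves the first assertion. Applying the scheduled cuts in order therefore separates the layers.

Within layer $t$, the projections of the boxes on $u_{t+1}$ are disjoint. For the gate and a post, this is (7). For posts with indices $i<i'$, we have $i'-i<2\delta\le b$, so $b^{d-1}(i'-i)$ lies in $[b^{d-1},P+1-b^{d-1}]$. This number is congruent to $f(i')-f(i)$ modulo $P$, which gives $|f(i')-f(i)|\ge b^{d-1}-1>\lambda$. Cuts on $u_{t+1}$ now separate the bars of the layer. $\square$

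## 4 Rigidity and the choice of parameters

An *assembly* is a union of one or more integer translates of a gated ladder and any number of isolated integer points. These constituents are placed along the main diagonal so that, on every axis, their projection intervals are more than $S$ apart. The *pieces* of an assembly are its bars and isolated points. A tree *splits* a bar if it sends the two points to different leaves.

**Lemma 7** (Rigidity). *Let $X$ be an assembly with $k$ pieces and $C$-admissible parameters. Then $\mathrm{OPT}(X,k)=\mathrm{OPT}_{\exp}(X,k)>0$. In a tree of radius at most $C\,\mathrm{OPT}_{\exp}(X,k)$, no leaf meets two pieces, and the number of leaves is $k$ plus the number of split bars.*

*Proof.* By Lemma 6, the partition into pieces is realized by a threshold tree. Its radius is positive and at most $\mu\sqrt d$. By Lemma 5 and (5), any set meeting two pieces has radius greater than $S/4>C\mu\sqrt d$. So every partition of radius at most $C\mu\sqrt d$ refines the partition into pieces, and equals it if it has at most $k$ parts. All the assertions follow. $\square$

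We will use the following elementary fact:
$$\text{for every real }a\ge1\text{ there is an integer }b\ge4\text{ with }a\le b^d-1\le4^da. \tag{8}$$
Indeed, take the least $b\ge4$ satisfying the first inequality. Either $b=4$, or $b^d\le2^d(b-1)^d\le2^d(a+1)\le4^da$.

**Lemma 8** (Parameters). *There is a constant $K\ge1$ such that, for all real $D\ge C\ge1$, some $C$-admissible gated ladder with $E=0$ satisfies*
$$P/(2\delta)\ge D,\qquad m\le K\max\{D,CD^\beta\},\qquad m/\mu\le KCD^\beta.$$

*Proof.* Put $Q=6400\,d\,CD^\beta$, and choose $b$ from (8) with $a=\max\{Q,2D\}$. The bound on $m$ follows from (6).

Suppose $Q\ge2D$. Take $\mu=1$ and $\delta=\min\{\lfloor b/2\rfloor,\lfloor P/(2D)\rfloor\}$. Then $P/(2\delta)\ge D$ and $m/\mu=O(Q)$. Also $(P/\delta)^\beta\le4\max\{b,D^\beta\}$, so (4) holds if $P\ge40\sqrt d\,C\max\{b,D^\beta\}$. For the term $D^\beta$, this follows from $P\ge Q$. For the term $b$, use $b\le2P^{1/d}$ and $Q\ge6400\,d\,C^{d/(d-1)}$ to obtain
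$$P/b\ge\tfrac12Q^{1-1/d}\ge40\sqrt d\,C.$$

Suppose instead $Q<2D$. Take $\delta=1$ and $\mu=\lceil D/Q\rceil\le2D/Q$. Then $P/2\ge D$ and $m/\mu=O(Q)$. Finally $10\sqrt d\,C\mu\le D^{1-\beta}\le P^{1-\beta}$, which is (4). $\square$

## 5 The depth forced by unsplit bars

**Lemma 9** (Robust depth bound). *Suppose a threshold tree on an admissible gated ladder has no leaf meeting two bars and splits fewer than $\mu$ bars. Then its depth is at least $E+P/(2\delta)$.*

*Proof.* Delete the split bars from the input, call the other bars *surviving*, and prune the tree. Each remaining test has a whole bar on each side and splits no bar reaching it.

Let $\mathcal R_t$ be the family of surviving bars in layers $t$ and higher. Call an integer $t\in[-E,P/\delta]$ *good* if $G_t$ and $G_{t+1}$ both survive. We claim that if $t$ is good and a node receives all of $\mathcal R_t$, then one of its children receives all of $\mathcal R_{t+1}$.

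Such a node receives two gates, so it is internal. Let $(u,c)$ be its cut. Since $t\delta\le P$, the node receives every surviving post with index $i\ge P$.

Suppose $u=z_j$. A whole bar lies on each side, so $\lambda\le c<P$. Each of the $\lambda$ integers $c-\lambda+1,\dots,c$ is the $z_j$-coordinate of the anchor of a post with index at least $P$. One of these posts survives, and the cut splits it. This is impossible, so $u\in\{x,y\}$.

Suppose $c\ge4P$. A whole bar lies above the cut, so $c<6P$. Each of $c-\lambda+1,\dots,c$ then equals $f(i)$ for some $i\ge P$. One of the corresponding posts $B_{\bar u,i}$ survives and is split. Hence $c<4P$.

Choose $t'\in\{t+1,t+2\}$ with $u_{t'}=u$. We treat the two alternatives in (3) separately.

*Case $(\mu,E)=(1,0)$.* All bars survive, and $c\ge0$ because all coordinates are nonnegative. Suppose $c>(t'-2)\delta$. If the cut is a scheduled cut $\kappa_j$, then $j\ge t'$ and it splits $G_{j-1}\in\mathcal R_t$. If it is not scheduled, it splits $B_{u,c}$, whose layer is at least $t'$. Both are impossible, so $0\le c\le(t'-2)\delta$. By Lemma 6, $\mathcal R_{t+1}$ lies above $\kappa_{t'-2}$, and hence above $(u,c)$.

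*Case $\delta=1$.* Suppose $c\ge t'$. Let $j$ be the largest integer in $[t',c]$ with the parity of $t'$ for which $G_{j-1}$ survives. It exists because $t$ is good. If $c\ge j+2\mu$, the $\mu$ gates $G_{j+1},G_{j+3},\dots,G_{j+2\mu-1}$ would all have been deleted. Thus $j\le c<j+\lambda$, and the cut splits $G_{j-1}\in\mathcal R_t$. This contradiction shows that $c<t'$.

The highest corner of a bar in a layer $l\ge t+1$ has $u_l=l$ and $u_{l+1}\ge l+1$. Its $u$-coordinate is therefore at least $t'$. Since no bar of $\mathcal R_{t+1}$ is split, all of them lie above the cut. This proves the claim.

Start at the root with $t=-E$, and increase $t$ one step at a time. When $t$ is good, move to the child supplied by the claim. Otherwise stay at the current node, which already receives $\mathcal R_{t+1}$. Each deleted gate spoils at most two indices, so the number of moves is at least
$$E+\lfloor P/\delta\rfloor+1-2(\mu-1)\ge E+P/(2\delta).$$
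The inequality is immediate for $\mu=1$. For $\delta=1$, it follows from $2\mu<P/10$ in (5). $\square$

*Proof of the lower bound in Theorem 1.* Write $e=h-\log k\ge0$, $w=k-h$ and $\sigma=\sigma_d(k,h,C)$. It suffices to prove $1+\sigma=\Omega(F)$ using assemblies with $k$ pieces, since these have the properties required of the witness.

We first use one long ladder to show that
$$1+\sigma=\Omega(w^{1-\beta}/C). \tag{9}$$
We may assume $w\ge13\cdot4^d$. By (8), choose $b$ with $w/(13\cdot4^d)\le P\le w/13$. Take $\delta=1$ and $\mu=\lfloor P^{1-\beta}/(10\sqrt d\,C)\rfloor$. If $\mu=0$, then (9) is trivial. Otherwise (4) holds. Choose $E$ so that there are exactly $k$ bars; by (6), $E\ge k-w=h$. Lemmas 7 and 9 give $\sigma\ge\mu$, proving (9).

Now take $K$ from Lemma 8. Choose a constant $K_1\ge2$ such that $a/2>\log(Ka^2)+3$ for all $a\ge K_1$, and put $D=K_1(C+e)$. If $w\le KD$, then $C+\min\{e,w\}=\Omega(w)$, and (9) finishes the proof. Assume therefore that $w>KD$. Then $w>e$ and
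$$F=O\bigl(k/(CD^\beta)\bigr).$$
We may also assume $k\ge KCD^\beta$, since otherwise $F=O(1)$.

The ladder of Lemma 8 now has $m\le k$ bars, and $m\le KD^2$. Form an assembly from $g=\lfloor k/m\rfloor\ge k/(2m)$ copies and $k-gm$ isolated points. Consider a tree of depth at most $h$ and radius at most $C\,\mathrm{OPT}_{\exp}(X,k)$ on this assembly $X$.

Put $r=\max\{0,\lfloor\log g\rfloor-1\}$, so that $r\ge\log(k/m)-3$. There are at most $2^r-1<g/2$ tests at depth less than $r$. Each divides at most one copy, because the copies have disjoint projection intervals. By Lemma 7, no leaf contains a whole copy. Thus at least $g/2$ copies arrive whole at nodes of depth $r$. The subtree at such a node has depth at most
$$h-r\le e+\log m+3<D\le P/(2\delta).$$
By Lemma 9, at least $\mu$ bars are split in each of these copies. Lemmas 7 and 8 now give
$$\sigma\ge\frac{g\mu}2\ge\frac{k\mu}{4m}\ge\frac{k}{4KCD^\beta}=\Omega(F).\qquad\square$$

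## 6 Shallow trees with few extra leaves

We use the following theorem of Gilbert and Moore [9]. Given a sequence of positive numbers $p_i$ with sum one, there is a binary tree whose leaves correspond to the sequence in left-to-right order, with leaf $i$ at depth at most $\log(1/p_i)+2$. Its multidimensional consequence is standard.

**Lemma 10** (Locating a cell). *Partition each axis into intervals, and let $Y_1,Y_2,\dots$ be the nonempty intersections of a finite set with the resulting product cells. Give them positive weights $m_i$ with sum $m$. Some threshold tree has these leaf sets, with $Y_i$ at depth at most $\log(m/m_i)+2d$.*

*Proof.* Use the Gilbert–Moore tree to locate the interval of the first coordinate, weighting each occupied interval by the total weight of its cells. Within that interval, do the same for the second coordinate, and continue through all $d$ coordinates. The logarithms telescope. $\square$

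Call an axis-parallel cube of side at most $1/d$ *small*. Its subsets have radius at most $1/2$. The next lemma is the source of the exponent $\beta$ in the upper bound.

**Lemma 11** (Compression). *There is a constant $K_2$ with the following property. Let $n\ge1$ be an integer, and let a finite set $Y\subset[0,n)^d$ have a threshold tree with $m$ leaves and radius at most $1/2$. Then $Y$ has a threshold tree with at most $m$ leaves, radius at most $1/2$, and depth at most $K_2n^{d-1}$.*

*Proof.* Prune the given tree and call its leaf sets *clusters*. Each has width at most one. Every leaf of the new tree will lie in a cluster or in a small cube.

A *slab* is a set $\{p\in[0,n)^d:\lfloor p_i\rfloor=a\}$. Suppose $Z\subseteq Y$ lies in a slab and meets $m'$ clusters. We can restrict the given tree to $Z$, or cut the slab into $d^dn^{d-1}$ small cubes. Take the option with fewer leaves and prune. The resulting *slab tree* has at most $m'$ leaves and depth at most $d^dn^{d-1}$.

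For a node $v$, let $Y(v)$ be its input and let $\operatorname{box}(v)=\prod_i[a_i,a_i']$ be the bounding box of that input. The *signature* of $v$ is the list of the integers $\lfloor a_i\rfloor,\lfloor a_i'\rfloor$. Starting from the root $v_0$, follow children with the same signature for as long as possible. This gives a chain $v_0,\dots,v_r$ with a common signature $(\alpha_i,\alpha_i')_i$. The clusters in $Y(v_0)\setminus Y(v_r)$ are its *side clusters*.

We will rebuild the chain so that a node with input $Y(v_r)$ is reached after $O(n^{d-2})$ tests. The other points will reach leaves within $O(n^{d-1})$ tests, using no more leaves than there are side clusters.

Put
$$W_i=\{p\in Y(v_0):\lfloor p_i\rfloor\in\{\alpha_i,\alpha_i'\}\}.$$
An *$i$-face* of a box is one of its two faces orthogonal to axis $i$. The points of $Y(v_0)$ strictly beyond a given $i$-face of any $\operatorname{box}(v_j)$ lie in one slab and belong to $W_i$. If $v_j$ tests coordinate $i$, then $Y(v_j)\setminus Y(v_{j+1})$ lies wholly beyond one $i$-face of each later box of the chain. In particular, it lies in a slab.

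To *isolate* $\operatorname{box}(v_j)$, apply $2d$ successive tests, each cutting off the points strictly beyond one face. This produces at most $2d$ *side pieces*, each lying in a slab. Applied to the input of an earlier node of the chain, it leaves exactly $Y(v_j)$.

Call a side cluster a *corner cluster* if it meets $W_i$ and $W_l$ for some $i\ne l$, and *plain* otherwise. A plain cluster that leaves the chain before $v_j$ lies wholly beyond one face of $\operatorname{box}(v_j)$ and has no point beyond any other face. Isolation therefore does not divide it. Put $R=8d^{d+2}n^{d-2}$.

*Case 1: there are fewer than $R$ corner clusters.* Keep each test of the chain at which a corner cluster leaves. Replace each maximal run of other tests, ending at a node $v_j$, by the isolation of $\operatorname{box}(v_j)$. No cluster is divided, and $Y(v_r)$ is reached after at most $(2d+1)R$ tests. Finish each set cut off along the way with its slab tree. This uses no more leaves than there are side clusters.

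*Case 2: there are at least $R$ corner clusters.* Isolate $\operatorname{box}(v_r)$ immediately. From the side piece of an $i$-face, and for each $l\ne i$, use two further tests to trim off the points with
$$\lfloor p_l\rfloor\le\alpha_l+1\qquad\text{or}\qquad\lfloor p_l\rfloor\ge\alpha_l'-1.$$
There are at most $4d^2$ trimmings in all, each contained in a box with sides $1,2,n,\dots,n$. Cutting them into small cubes takes at most $4d^2\cdot2d^dn^{d-2}=R$ leaves, and hence depth at most $R$.

Consider a cluster meeting what remains of the side piece of an $i$-face. Its width is at most one, so it avoids $W_l$ for every $l\ne i$. It is therefore plain and meets no other side piece. Thus the slab trees of the remainders use, together, no more leaves than there are plain clusters. The corner clusters pay for the at most $R$ leaves of the trimmings.

This rebuilds the chain in both cases. If $v_r$ is not a leaf, keep its test and repeat the construction in its two children. Both have a different signature. Since bounding boxes are nested, the nonnegative integer $\sum_i(\alpha_i'-\alpha_i)$ strictly decreases in each. Initially it is at most $d(n-1)$. A path of the new tree therefore visits at most $dn$ rebuilt chains. It spends $O(n^{d-1})$ tests in the last and $O(n^{d-2})$ tests in each of the others. $\square$

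When $C$ is large, gaps in the projections give a second method. It iterates the argument of [2], with Lemma 10 controlling the depth. Put
$$\ell_*=\bigl(C/(2d)^d\bigr)^\beta,\qquad J=\lceil\log\log(4C)\rceil.$$

**Lemma 12** (Narrow clusters). *Let a finite set $Y$ of width at most $\ell_*/2$ be partitioned into $m$ clusters of width at most $1/C$. Then $Y$ has a threshold tree with at most $m$ leaves, radius at most $1/2$, and depth at most $\log m+2dJ$.*

*Proof.* Put $\ell_j=2^{-d^j}\ell_*$. Then $\ell_0=\ell_*/2$ and $\ell_{j+1}=(2d\ell_j)^d/C$. Also $\ell_J\le1/d$, because $\ell_*\le C/(2d)$. We show by downward induction on $j\le J$ that width at most $\ell_j$ permits depth at most $\log m+2d(J-j)$.

If $\ell_j\le1/d$, one leaf suffices. Otherwise $j<J$, and a grid of at most $\lceil d\ell_j\rceil^d\le(2d\ell_j)^d$ small cubes covers $Y$. If $m\ge(2d\ell_j)^d$, apply Lemma 10 to this grid with equal weights.

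If $m<(2d\ell_j)^d$, then on each axis the projection intervals of the clusters have total length at most $m/C<\ell_{j+1}$. Partition the axis into intervals, each containing one connected component of their union. The product cells divide no cluster and meet $Y$ in sets of width at most $\ell_{j+1}$. Apply Lemma 10, weighting each occupied cell by its number $m_i$ of clusters, and then apply the induction hypothesis in each cell. There are at most $\sum m_i=m$ leaves, and their depths are at most
$$\log(m/m_i)+2d+\log m_i+2d(J-j-1)=\log m+2d(J-j).\qquad\square$$

**Lemma 13** (Global reduction). *There is a constant $A_0$ with the following property. Suppose $X$ has a threshold tree with at most $k$ leaves and radius at most $r$. Let $C\ge1$ and $e\ge A_0\log\log(4C)$ be real. Then $X$ has a threshold tree of radius at most $Cr$ and depth at most $\log k+e$ whose number of leaves is at most*
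$$k+O\!\left(\frac{k}{C(C+e)^\beta}\right).$$

*Proof.* Take $A_0=\max\{8d,2K_2\}$. If $r=0$, then $|X|\le k$, and Lemma 10 separates all points at depth at most $\log k+2d$. Otherwise rescale so that $Cr=1/2$. The given clusters then have width at most $1/C$. Put
$$n=\lfloor(e/(2K_2))^\beta\rfloor\ge1,\qquad\ell=\max\{n,\ell_*/2\}=\Omega\bigl((C+e)^\beta\bigr).$$

Shift a grid of half-open cubes of side $\ell$ uniformly at random. The expected number of cells met by the bounding box of a cluster is at most
$$\left(1+\frac1{C\ell}\right)^d\le1+\frac{2^d-1}{C\ell}.$$
Let $m_i$ be the number of clusters meeting the $i$th occupied cell. For some shift,
$$\sum_im_i\le k+\frac{(2^d-1)k}{C\ell}\le2^dk. \tag{10}$$
Lemma 10 reaches cell $i$ at depth at most $\log(k/m_i)+3d$.

If $\ell=n$, apply Lemma 11 in each cell to the restriction of the given tree. This adds depth at most $K_2n^{d-1}\le e/2$. Otherwise apply Lemma 12, which adds depth at most $\log m_i+2dJ\le\log m_i+e/2$. Since $3d\le e/2$, the total depth is at most $\log k+e$. The radius is at most $1/2$, and (10) bounds the number of leaves. $\square$

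*Proof of the upper bound in Theorem 1.* Take $A\ge A_0$. Again write $e=h-\log k$ and $w=k-h$, and put $w'=\max\{w,\lceil A_0\log\log(4C)\rceil\}$. We first prove
$$\sigma_d(k,h,C)=O\!\left(\frac{w'}{C(C+\min\{e,w\})^\beta}\right). \tag{11}$$
If $h\le4w'$, then $k\le5w'$, and Lemma 13 gives (11) directly.

Otherwise take a pruned optimal tree and put $h_0=h-4w'$. If it has no internal node at depth $h_0$, it is already shallow enough. If it has one, then at least $h_0$ of its at most $k-1$ internal nodes have smaller depth. The subtrees rooted at internal nodes of depth $h_0$ thus contain fewer than $k-h_0\le5w'$ internal nodes altogether. Each has at most $5w'$ leaves, and together they have at most $10w'$ leaves.

Apply Lemma 13 to each of these subtrees, with its own leaf count in place of $k$ and with $w'$ in place of $e$. Each replacement has depth at most $\log(5w')+w'\le4w'$, so the whole tree has depth at most $h$. The total number of added leaves is $O(w'/(C(C+w')^\beta))$. This proves (11).

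If $w'=w$, then (11) is the required bound. Otherwise $w'=O(\log\log(4C))$. For $C$ above a constant, the right side of (11) is then less than one, so the integer $\sigma_d(k,h,C)$ is zero. For bounded $C$, we have $w'=O(1)=O(w)$, and (11) is again $O(F)$. $\square$

## 7 Logarithmic depth and the scope of the tradeoff

*Proof of Corollary 2.* For $h=\lfloor H\log k\rfloor$ and large $k$, condition (1) holds. Moreover $k-h=\Theta(k)$ and $h-\log k=\Theta_H(\log k)$. Substitute these in (2). $\square$

*Proof of Corollary 3.* For the upper bound, apply Lemma 13 with $C=1$ and with $e$ a sufficiently large constant multiple of $\varepsilon^{1-d}$.

For the lower bound, put $h=\lceil\log k+c(C\varepsilon)^{1-d}\rceil$, where $c>0$ is a small constant depending on $d$. For small $\varepsilon$ and large $k$, condition (1) holds, $C+h-\log k\le2c(C\varepsilon)^{1-d}$, and $k-h\ge k/2$. Hence $F\ge\varepsilon k/(2(2c)^\beta)$. If $c$ is small enough, then $\lfloor F/A\rfloor>\varepsilon k$, so depth $h$ is insufficient. $\square$

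*Proof of Corollary 4.* For large $k$, condition (1) holds for all $C\le k$, and in the stated range
$$F=\Theta\!\left(\frac{k}{\max\{C^{d/(d-1)},\ Ch^\beta\}}\right).$$
Let $M=\min\{q^{1-1/d},q/h^\beta\}$, and let $K_3$ be a large constant. At $C=\max\{1,K_3M\}$ we have $AF<s+1$, so $\sigma_d(k,h,C)\le s$. For $1\le C\le M/K_3$ we have $F/A\ge s+1$, so $\sigma_d(k,h,C)>s$. $\square$

In the plane, at depth $\lceil2\log k\rceil$, these results give an abrupt transition. There are constants $c_1,c_2>0$ such that, for large $k$, the best factor is $\Theta(\sqrt{k/(s+1)})$ whenever $s\le c_1k/\log k$. It is thus $\Omega(\sqrt{\log k})$ throughout that range. For $s\ge c_2k/\log k$, factor one is achievable.

Theorem 1 also limits improvements to the depth-$(k-2)$ statement of [4]. For large $k$ and $k/2\le h<k$, write $w=k-h$. Then $F=\Theta(w/(C(C+w)^\beta))$, and the preceding argument shows that the best factor with no extra leaves is $\Theta(w^{1-\beta})$. In the plane this is a constant, so $\sqrt{17/2}$ can be raised only by a constant factor, even at depth $k/2$. In three dimensions the factor is $\Theta(\sqrt{k-h})$.

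Some slack above $\log k$ is needed in (1). The four points $(\pm1,0),(0,0),(0,1)$ admit no cut with two points on each side, so $\sigma_2(4,2,C)$ is infinite. We do not determine whether the slack must grow as $\log\log C$. Sharp constants, and their dependence on the dimension, are also outside the scope of these results.
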